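# Mixed Areas and a Trichotomy of Warped Models for Time Series Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which classifiers built from an optimal time warping are linear models. We show that the warped product of two nonnegative time series is the mixed area of two convex polygons. It is therefore a Lorentzian inner product, it can be computed in linear time, and its classifiers can be learned by a kernel perceptron. The main result says that this case is essentially unique. Every non-additive real-analytic local score has one of three types. Scores of the first type are products of one-signed factors up to an additive constant, and they give linear models. All other scores simulate polyhedral classifiers without any warping constraint. Among these, the second type can be evaluated in linear time on series with boundedly many values. The third type requires essentially quadratic time on series with six values, unless the Orthogonal Vectors Hypothesis fails.

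## 1 Introduction

A linear classifier is evaluated in linear time, and data that it separates with a margin can be learned in polynomial time. Classifiers based on dynamic time warping (DTW) [16] tolerate changes of speed but come with neither guarantee. They are evaluated by a quadratic dynamic program, and their training problems are non-convex.

Jain [9] proposed to bring the two families together. He replaced the inner product by the *warped product* $x*y$, the largest sum of products $x_iy_j$ along a warping path. He showed that, with zero padding and suitable warping constraints, the resulting classifiers are exactly the polyhedral classifiers. These constraints are tailored to the representation, whereas the classifiers in his experiments are unconstrained. This leaves a basic question open: can an unconstrained optimal warping have the geometry, speed and learnability of a linear model?

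We answer this question for the product and for every other non-additive analytic local score. The results are as follows.

*Mixed areas.* Every nonnegative time series $x$ has a convex polygon $K_x$ such that $x*y$ is the mixed area of $K_x$ and $K_y$ (Theorem 3.1). A maximum over exponentially many paths thus equals an explicit bilinear form. This gives a linear-time algorithm, a positive semidefinite kernel and a hyperbolic geometry.

*Trichotomy.* Theorem 3.3 divides the scores into three explicit types. For series of length at most $n$ with at most $q$ distinct values each, the types behave as follows.

| Type | Evaluation time | Classifiers |
|---|---|---|
| I | $O(n)$ | linear in an explicit feature space |
| II | $O(qn)$ | simulate polyhedral classifiers |
| III | conditionally $n^{2-o(1)}$, already for $q=6$ | simulate polyhedral classifiers |

*Learning.* Nonnegative warped-product classifiers admit a mistake bound that is independent of the lengths of both input and weight sequence. For types II and III, every linear representation needs dimension $2^{n^{\Omega(1)}}$ and has margin $2^{-n^{\Omega(1)}}$. For computable scores of these types, learning is also hard under a lattice assumption.

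Section 2 gives the definitions and Section 3 states the results. Section 4 classifies some common scores, and Section 5 lists what remains open. The appendix contains the proofs.

### Related Work

**Alignment kernels.** Shimodaira et al. [18] used an optimally aligned sum of local kernel values in support vector machines. Such functions are in general not positive definite. Later constructions obtain definiteness by summing over paths [7, 12]. We keep the maximum and determine when it is a bilinear form of polynomial norm.

**Scheduling and convex geometry.** The exchange argument in Lemma A.1 is the classical rule for scheduling chains of jobs [8, 19]. It also solves the contest problem *Sightseeing in Kyoto* (JOI Spring Camp 2022) on grids with row and column costs. The Lorentzian signature of the mixed area is classical [2, 17]. What is new in Theorem 3.1 is the identification of the warped product with these objects. The uniqueness of type I resembles the theorem of Rothkopf and Smith [15] that only linear and exponential delay costs admit priority rules.

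**Complexity.** Conditional quadratic lower bounds are known for standard DTW costs [1, 6], and tight bounds are known for small distances [5]. Binary DTW takes linear time [11]. Bringmann and Künnemann [6] classify edit distances by their operation costs. We know of no earlier classification of warping scores. The last step of our reduction from Orthogonal Vectors borrows the idea of interleaved zero vectors from Bille et al. [4]. The consequences for learning rest on [10] and [14].

## 2 Warped Similarities

### 2.1 Dynamic Time Warping

Let $[n]=\{1,\dots,n\}$. A *warping path* for time series $x$ and $y$ of lengths $m$ and $n$ runs from $(1,1)$ to $(m,n)$. It makes *vertical* steps $(1,0)$, *horizontal* steps $(0,1)$ and *diagonal* steps $(1,1)$. Rows correspond to entries of $x$ and columns to entries of $y$. A *staircase* is a path without diagonal steps, and it has $m+n-1$ points.

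A *score* $s:I\times J\to\mathbb R$ defines the *warped similarity*

$$x*_sy=\max_p\sum_{(i,j)\in p}s(x_i,y_j),$$

where $p$ ranges over all warping paths. If $s\ge0$, a staircase attains the maximum. The score $ab$ gives the warped product $x*y$, and $-(a-b)^2$ gives the negative squared DTW distance. A *warped classifier* is a function $x\mapsto\operatorname{sgn}(w*_sx-\theta)$ with weight sequence $w$ and threshold $\theta$.

### 2.2 Types of Scores

**Assumption 2.1.** The sets $I,J$ are open intervals. The score $s$ is real-analytic and is not of the form $f(a)+g(b)$.

The excluded additive scores contain no interaction between their two arguments.

**Definition 2.2.** A score is *ordered* if $s\ge0$ and none of the functions $s(a,\cdot)-s(a',\cdot)$ and $s(\cdot,b)-s(\cdot,b')$ takes both a positive and a negative value. A score has

- *type I* if $s\ge0$ and $s(a,b)=c\pm f(a)g(b)$ for a constant $c$ and functions $f,g\ge0$;
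- *type II* if it is ordered and not of type I;
- *type III* if it is not ordered.

Scores of type I are ordered, so every score has exactly one type. We call $s$ *computable* if it can be evaluated at a rational point to $B$ bits in time polynomial in $B$ and the size of the point.

### 2.3 Linear and Polyhedral Behavior

**Definition 2.3.** A score is *linearizable* if for all compact intervals $I_0\subset I$ and $J_0\subset J$ there is a constant $C$ with the following property. For all $m,n$ there are maps $\Phi$ on $I_0^m$ and $\Psi$ on $J_0^n$ into a Hilbert space, with values of norm at most $(m+n)^C$, such that

$$x*_sy=\langle\Phi(x),\Psi(y)\rangle .$$

For $W\in\{-1,0,1\}^{k\times k}$ and $\xi\in\{0,1\}^k$, consider the max-linear function

$$P_W(\xi)=\max\{0,(W\xi)_1,\dots,(W\xi)_k\}.$$

It vanishes exactly on the polyhedron $W\xi\le0$. Repeated and constant coordinates give arbitrary polynomially bounded integer weights and biases.

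**Definition 2.4.** A score is *polyhedrally complete* if there are compact intervals $I_0\subset I$, $J_0\subset J$ and a constant $C$ with the following property. For every large $k$ there are lengths $m,n\le k^C$, numbers $\theta$ and $\gamma\ge k^{-C}$, and encodings $W\mapsto x_W\in I_0^m$ and $\xi\mapsto y_\xi\in J_0^n$ such that

$$|x_W*_sy_\xi-\theta-\gamma P_W(\xi)|\le\gamma/4\qquad\text{for all }W,\xi .$$

## 3 Linear and Polyhedral Warped Models

Upper bounds on running time count arithmetic operations, comparisons and evaluations of the score or its factors.

### 3.1 Mixed Areas

Let $x$ be a nonnegative series of length $m$. Put $x_0=x_{m+1}=0$ and

$$z_i=\sum_{l<i}x_l-\sum_{l>i}x_l,\qquad K_x=\operatorname{conv}\{(z_i,x_i):0\le i\le m+1\}.$$

For $r\in(-1,1)$, let $\phi_x(r)=z_i$, where $i$ maximizes $x_i-rz_i$. This is well defined except at finitely many $r$, and $|\phi_x|\le\|x\|_1$. The *mixed area* of planar convex sets is $V(K,L)=\frac12(|K+L|-|K|-|L|)$, where $|\cdot|$ denotes area.

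**Theorem 3.1.** *For nonnegative time series $x,y$ of lengths $m,n$,*

$$x*y=V(K_x,K_y)=\|x\|_1\|y\|_1-\frac12\int_{-1}^1\phi_x(r)\phi_y(r)\,dr .$$

*The value and an optimal warping path can be computed in time $O(m+n)$.*

**Corollary 3.2.** *The kernel $\|x\|_1\|y\|_1-x*y$ is positive semidefinite on nonnegative series. For nonzero nonnegative series we have $(x*y)^2\ge(x*x)(y*y)$, and*

$$\operatorname{arcosh}\frac{x*y}{\sqrt{(x*x)(y*y)}}$$

*is a pseudometric induced by a map into infinite-dimensional hyperbolic space.*

This linearity has a price. A nonnegative weight sequence sees only the polygon $K_x$, so it cannot distinguish $(1,1)$ from $(1,0,1)$. It is natural to look for a score that sees more and is still linear.

### 3.2 The Trichotomy

The main result shows that no score outside the product family remains linear.

The *Orthogonal Vectors problem* asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair with one vector from each list. The Orthogonal Vectors Hypothesis denies an algorithm with running time $N^{2-\eta}d^{O(1)}$ for any $\eta>0$. It follows from the Strong Exponential Time Hypothesis [20].

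**Theorem 3.3.** *Let $s$ satisfy Assumption 2.1.*

1. *If $s$ has type I, then it is linearizable, and $x*_sy$ can be computed in time $O(m+n)$.*
2. *If $s$ has type II, then it is polyhedrally complete. If $x$ and $y$ each take at most $q$ values, then $x*_sy$ can be computed in time $O(q(m+n))$.*
3. *If $s$ has type III, then it is polyhedrally complete. If $s$ is also computable, then Orthogonal Vectors reduces in near-linear time to one evaluation of $x*_sy$ with inverse-polynomial precision. The two series have length $O(Nd)$, and each takes at most six values of $O(\log Nd)$ bits.*

### 3.3 Learning

Theorem 3.1 gives a convergence theorem for the perceptron.

**Corollary 3.4.** *Consider nonnegative series $x$ with $\|x\|_1\le1$ and labels $\ell(x)=\pm1$. Suppose that $\ell(x)(w*x-\theta)\ge\gamma>0$ for some nonnegative $w$ with $\|w\|_1\le1$ and some $|\theta|\le1$. Then the perceptron with kernel*

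$$1+2\|x\|_1\|y\|_1-x*y$$

*makes at most $9/\gamma^2$ mistakes, whatever the lengths of $w$ and of the examples.*

The learned function is a combination of kernel values and need not be a single warped product. The threshold accounts for a nonpositive elastic bias in the sense of [9], because $(b,w)*(1,x)=b+w*(1,x)$ for $b\le0$ and nonnegative $w,x$.

The other two types admit no comparable linear theory.

**Corollary 3.5.** *Let $s$ have type II or III.*

1. *There is $\kappa>0$ such that the following holds for all large $n$. There are a threshold $\theta$ and finite sets of weights $w$ and inputs $x$, of length at most $n$ and with entries in fixed compact intervals, such that always $|w*_sx-\theta|\ge1/n$. Every Hilbert space representation with $\operatorname{sgn}\langle\Phi(w),\Psi(x)\rangle=\operatorname{sgn}(w*_sx-\theta)$ on these sets has dimension at least $2^{n^\kappa}$ and satisfies*
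$$\min_{w,x}\frac{|\langle\Phi(w),\Psi(x)\rangle|}{\|\Phi(w)\|\,\|\Psi(x)\|}\le2^{-n^\kappa}.$$
*In particular, $s$ is not linearizable.*
2. *Let $s$ be computable. Suppose its warped classifiers with lengths at most $n$ are PAC learnable in polynomial time, even improperly and under the promise $|w*_sx-\theta|\ge1/n$. Then the shortest vector problem in $k$-dimensional lattices can be approximated within $\tilde O(k^{1.5})$ in quantum polynomial time.*

Thus a score satisfying Assumption 2.1 is linearizable if and only if it has type I.

## 4 Examples

The type of a score can be read off from Definition 2.2.

| Score | Domain | Type |
|---|---|---|
| $ab$ | $(0,\infty)^2$ | I |
| $e^{a+b}$ | $\mathbb R^2$ | I |
| $(1+ab)^2$ and $e^{ab}$ | $(0,\infty)^2$ | II |
| $ab$ | $\mathbb R^2$ or $\mathbb R\times(0,\infty)$ | III |
| $-(a-b)^2$ and $e^{-(a-b)^2}$ | $\mathbb R^2$ | III |
| $2+2ab$ | $(-1,1)^2$ | III |

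The fourth row shows that signed weights destroy linearity even on positive data. The last score is the inner product of $(1+a,1-a)$ and $(1+b,1-b)$. Hence Theorem 3.1 has no analogue for nonnegative bivariate series.

## 5 Conclusion

Within the class of Assumption 2.1, optimal warping gives a linear model only for products of one-signed factors, shifted so that the score is nonnegative. The reason is that the warped product is then a mixed area. Every other score carries the difficulty of polyhedral classification. Fast evaluation on few values survives for the larger class of ordered scores and, conditionally, for no other computable score.

The exact evaluation time for type II with unboundedly many values remains open. We have not classified additive scores, non-analytic scores, or warping within a band.

## Appendix A: Proofs

### A.1 Notations

Subscripts on $s$ denote partial derivatives. Assumption 2.1 gives $s_{12}\not\equiv0$, and hence $s_1,s_2\not\equiv0$. The zero set of a nonzero analytic function is null, and in one variable it is discrete.

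*Reflecting* an argument means changing its sign, and *transposing* means exchanging the two arguments. Both operations preserve the type.

In the constructions, constants depend only on $s$. The size parameter, $N$ or $R$, is large, and $\varepsilon$ is a sufficiently small inverse power of it. The notation $O^*(\cdot)$ hides a polynomial in the size parameter that is independent of $\varepsilon$ and of the encoded data.

### A.2 Proof of Theorem 3.1

A *chain* is a list of points $(z_i,h_i)$, $0\le i\le m$, with $|h_i-h_{i-1}|\le\Delta z_i:=z_i-z_{i-1}$. Let $T=z_m-z_0$, and let $H$ be the least concave majorant of the points on $[z_0,z_m]$. Its slopes lie in $[-1,1]$. Let $E(r)$ be the length of $\{t:H'(t)\le r\}$.

Take a second chain, marked by tildes, and a staircase from $(0,0)$ to $(m,n)$. A vertical step into $(i,j)$ *gains* $\Delta z_i\,\tilde h_j$. A horizontal step into $(i,j)$ gains $\Delta\tilde z_j\,h_i$.

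**Lemma A.1.** *The largest total gain is*

$$h_0\tilde T+\tilde h_0T+T\tilde T-\int_{-1}^1E(r)\tilde E(r)\,dr. \tag{1}$$

*It is attained by cutting both chains at the vertices of their majorants and traversing the pieces in order of decreasing slope. This staircase can be found in linear time.*

*Proof.* Replace $h_i$ by $H(z_i)$, and do the same for the second chain. No gain decreases. Let $\sigma_i$ and $\tilde\sigma_j$ be the slopes of the modified steps, ignoring steps of width zero. Write each height as the initial height plus the preceding increments. The modified gain is then

$$h_0\tilde T+\tilde h_0T+\sum_{i,j}\Delta z_i\,\Delta\tilde z_j\,\sigma_{ij},$$

where $\sigma_{ij}=\sigma_i$ if the $i$-th vertical step precedes the $j$-th horizontal step, and $\sigma_{ij}=\tilde\sigma_j$ otherwise. Thus $\sigma_{ij}\le\max\{\sigma_i,\tilde\sigma_j\}$.

The stated staircase gives equality for every pair. While one of its indices moves, the other rests at a vertex of a majorant. Its original and modified gains therefore agree, so it is optimal. Formula (1) follows from

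$$\max\{\sigma,\tilde\sigma\}=1-\int_{-1}^1\mathbf 1[\sigma\le r]\,\mathbf 1[\tilde\sigma\le r]\,dr .$$

The points are sorted by $z$, so a stack scan finds each majorant in linear time. The two sorted lists of slopes are then merged. ∎

We now prove the theorem. Padding $x$ and $y$ with a zero at each end does not change $x*y$. Indeed, the interior part of a padded staircase extends to an unpadded staircase, and all products are nonnegative. Conversely, an unpadded staircase extends through points of value zero.

Since $\Delta z_i=x_{i-1}+x_i$, the points $(z_i,x_i)$ form a chain. Each step gains the sum of the products at its two endpoints. Both corner products vanish, so the total gain is twice the score of the staircase.

Along the staircase of Lemma A.1, the points $(z_i+\tilde z_j,\,H(z_i)+\tilde H(\tilde z_j))$ trace the upper boundary of $K_x+K_y$. Summing the trapezoids below this curve gives

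$$|K_x+K_y|=|K_x|+|K_y|+2\,(x*y).$$

This is the first identity.

For the second, put $X=\|x\|_1$ and $Y=\|y\|_1$. Then $T=2X$, and $E=X-\phi_x$ almost everywhere. Moreover $\int_{-1}^1E=\int(1-H')=2X$, so $\int\phi_x=0$. Formula (1) becomes $2XY-\int\phi_x\phi_y$, which equals $2\,(x*y)$. The running time follows from Lemma A.1. ∎

### A.3 Proof of Theorem 3.3: Positive Results

#### Type I

Let $s=c\pm fg$, and put $\hat x_i=f(x_i)$ and $\hat y_j=g(y_j)$. Only staircases matter, and $c$ contributes $c(m+n-1)$ to each. For the plus sign, the remainder is $\hat x*\hat y$, and Theorem 3.1 applies.

For the minus sign, use the unpadded chains $(z_i,-\hat x_i)_{i\in[m]}$ and $(\tilde z_j,-\hat y_j)_{j\in[n]}$, with abscissas formed from $\hat x$ and $\hat y$. A staircase $p$ gains

$$\hat x_1\hat y_1+\hat x_m\hat y_n-2\sum_{(i,j)\in p}\hat x_i\hat y_j .$$

Lemma A.1 therefore computes $x*_sy$ in linear time. By (1), the value is bilinear in $(1,\hat x_1,\hat x_m,T,E)$ and the corresponding vector for $y$. On compact intervals these vectors and the coefficients of the form are of size $O(m+n)$. Hence $s$ is linearizable. ∎

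#### Evaluation of ordered scores

Say that one row *dominates* another if its score is at least as large in every column, and define domination of columns likewise. Both relations are total preorders. They can be determined in time $O(q(m+n))$ by summing scores over the distinct values of the other series.

*Claim.* If row $i^*$ and column $j^*$ are maximal in a rectangle of the lattice, then some optimal staircase of that rectangle passes through $(i^*,j^*)$.

An optimal staircase contains points $(i^*,j)$ and $(i,j^*)$. By symmetry, suppose $(i^*,j)$ comes first. Reroute the part between them along row $i^*$ and then column $j^*$. Charge each point to the step that enters it. The step into column $l$ now earns $s(x_{i^*},y_l)$, and the step into row $l$ earns $s(x_l,y_{j^*})$. Neither amount has decreased, which proves the claim.

Split the whole problem at such a point and reverse the second part. In each part, the last row and column are maximal. Call an index a *record* if it is the first, is the last, or strictly dominates all earlier indices. Each series has at most $q+1$ records.

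Let $F(i,j)$ be the best score of a staircase ending at $(i,j)$. For records $i,j$ with preceding records $i^-,j^-$,

$$F(i,j)=\max\Big\{F(i^-,j)+\sum_{i^-<l\le i}s(x_l,y_j),\ \ F(i,j^-)+\sum_{j^-<l\le j}s(x_i,y_l)\Big\}.$$

Here a term is omitted if its predecessor does not exist, and $F(1,1)=s(x_1,y_1)$. To see the recurrence, suppose the last step is vertical and apply the claim to $[i-1]\times[j]$ at $(i^-,j)$. The horizontal case is symmetric. Evaluating the recurrence at all pairs of records takes time $O(q(m+n))$. ∎

### A.4 Proof of Theorem 3.3: Reduction to Prefix Sums

For $u\in\{-1,0,1\}^N$ with $\sum_ju_j=0$ and $v\in\{0,1\}^N$, put

$$M(u,v)=\max_{0\le t\le N}\sum_{j\le t}u_jv_j .$$

**Lemma A.2.** *Suppose that for all large $N$ one of $u,v$ can be encoded as $x$ and the other as $y$, with entries in fixed compact intervals, so that*

$$|x*_sy-\theta-\gamma M(u,v)|\le\gamma/8 .$$

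*Suppose that $\theta$, $\gamma>0$ and the lengths depend only on $N$, and that $1/\gamma$ and the lengths are polynomially bounded. Then $s$ and its transpose are polyhedrally complete.*

*Proof.* Write row $r$ of $W$ as $W_r^+-W_r^-$, the difference of its positive and negative parts. For each $r$, form four blocks of length $k$:

$$\text{signs }(-,+,-,+),\qquad \alpha=(W_r^-,W_r^+,W_r^+,W_r^-),\qquad \beta=(\xi,\xi,\xi,\xi).$$

The signed running sum of $\alpha_j\beta_j$ is monotone on each block. At the block boundaries it takes the values

$$0,\quad -W_r^-\xi,\quad (W\xi)_r,\quad -W_r^-\xi,\quad 0.$$

After concatenating over $r$, we have $N=4k^2$, and the largest prefix sum is $P_W(\xi)$. The signed sums of $\alpha$ and of $\beta$ both vanish. Hence either vector may absorb the signs and serve as $u$. ∎

### A.5 Proof of Theorem 3.3: Completeness of Type II

We build series for which the path makes $N$ binary choices. Each choice is to cross a certain column either at a prescribed row or at the last row. Once the path reaches the last row it must stay there, and this produces a prefix sum.

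#### Step 1: A base point

The score is not of the form $c+f(a)g(b)$. Otherwise $f$ and $g$ would be non-constant. Since $s$ is ordered, neither could change sign, and $s$ would have type I.

Put $D_1=s_1s_{112}-s_{11}s_{12}$ and $D_2=s_2s_{122}-s_{22}s_{12}$, and suppose that both vanish identically. On a box where $s_1s_2s_{12}\ne0$, the function $c=s-s_1s_2/s_{12}$ has gradient $(s_2D_1,s_1D_2)/s_{12}^2=0$. So $c$ is constant, and $\partial_1\partial_2\log|s-c|=0$. For a point $(a_0,b_0)$ of the box, it follows that

$$(s(a,b)-c)(s(a_0,b_0)-c)=(s(a,b_0)-c)(s(a_0,b)-c)$$

on the box, and by analyticity on $I\times J$. This is the excluded form.

After transposing and reflecting, there is therefore a point $(a,b)$ with $s_1>0$, $s_2>0$ and $D_1\ne0$. Put $\mu=s_{12}(a,b)/s_2(a,b)$ and

$$w(t)=s_1(a,t)+s_1(a,b),\qquad \beta(t)=\frac{s_{11}(a,t)+s_{11}(a,b)}{2w(t)}-\frac\mu2 .$$

Then $\beta'(b)=D_1/(4s_1^2)\ne0$. Fix $b^\circ<b$ so close to $b$ that $w>0$, $s_2(a,\cdot)>0$ and $\beta'\ne0$ on $[b^\circ,b]$.

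#### Step 2: The encodings

Let $m=2N+2$, $\rho=N^{-3}$ and $\delta=N^{-6}$. For $L\in[m]$, define $t_L=b^\circ+O(N^{-2})$ by

$$\beta(t_L)=\beta(b^\circ)-2\rho L .$$

To encode $u$, define $\psi\in\mathbb R^m$ as follows. Put $\psi_i=0$ for even $i$ and $\psi_{2j+1}=u_j/w(t_{2j+1})$ for $j\in[N]$. Choose $\psi_1$ so that $\sum_i\psi_i=0$. All entries are $O(N)$. Set

$$\Gamma_i=\rho i^3-(\rho m+\beta(b^\circ))i^2+\delta\psi_i,\qquad x_i=a+\varepsilon i+\varepsilon^2\Gamma_i .$$

The last entry $x_m$ does not depend on $u$.

To encode $v$, put for $j\in[N]$

$$L_j=2j+v_j,\qquad b_j=t_{L_j},\qquad w_j=w(b_j),\qquad \Omega_j=w_1+\dots+w_j,$$

$$\alpha_j=\rho(2mL_j+L_j^2),\qquad d_j=\varepsilon w_j+\varepsilon^2\big(\mu\Omega_j-\tfrac12\mu w_j-w_j\alpha_j\big).$$

Let $\tau_j=d_1+\dots+d_j$ and $\tau_0=\Omega_0=0$. Define *gates* $g_j=b+O^*(\varepsilon)$ by $s(a,g_j)=s(a,b)+\tau_j$, and set

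$$y=(g_0,b_1,g_1,\dots,b_N,g_N,b_{N+1}).$$

Choose the last entry $b_{N+1}=b^\circ+O(1/N)$ so that

$$\sum_ls(x_m,y_l)=(N+1)\big(s(x_m,b)+s(x_m,b^\circ)\big). \tag{2}$$

This is possible because the other entries cause a discrepancy of $O(1/N)$ and $s_2(a,b^\circ)>0$.

#### Step 3: Optimal paths

Replacing every $x_i$ by $a$ and every gate by $b$ changes each path score by $O^*(\varepsilon)$. After this replacement, a vertical step outside the gates earns a positive constant less than one in a gate. Hence an optimal staircase descends only in gates. It is determined by the rows $i_1\le\dots\le i_N$ in which it crosses $b_1,\dots,b_N$.

The staircase with all $i_j=m$ follows the first column and the last row. By (2) and $\sum_i\psi_i=0$, its score is $\theta+O^*(\varepsilon^3)$, where $\theta$ is independent of $u$ and $v$. A general choice of rows adds $\sum_jG_j(i_j)$, where $h_j=s(\cdot,b_j)+s(\cdot,g_j)$ and

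$$G_j(i)=h_j(x_i)-h_j(x_m)+\sum_{l>i}\big(s(x_l,g_j)-s(x_l,g_{j-1})\big).$$

Taylor expansion, with $\tau$ as the second coordinate, gives

$$s(x_l,g_j)=s(x_l,b)+\tau_j+\mu\varepsilon^2\Omega_jl+O^*(\varepsilon^3).$$

Write $\equiv$ for equality up to terms independent of $i$ and errors $O^*(\varepsilon^3)$. Then

$$h_j(x_i)\equiv\varepsilon w_ji+\varepsilon^2\Big(w_j\Gamma_i+w_j\big(\beta(b_j)+\tfrac\mu2\big)i^2+\mu\Omega_ji\Big),$$

$$\sum_{l>i}\big(s(x_l,g_j)-s(x_l,g_{j-1})\big)\equiv-d_ji-\tfrac12\mu\varepsilon^2w_j(i^2+i).$$

Adding these gives $G_j(i)\equiv\varepsilon^2w_j\big(\Gamma_i+\beta(b_j)i^2+\alpha_ji\big)$. Now substitute the definitions and use $G_j(m)=0=\psi_m$. We obtain

$$G_j(i)=\varepsilon^2w_j\big(\delta\psi_i-\rho(m-i)(i-L_j)^2\big)+O^*(\varepsilon^3). \tag{3}$$

Consider the sum of the main terms in (3), divided by $\varepsilon^2$. If some $i_j\notin\{L_j,m\}$, it incurs a penalty of order at least $N^{-3}$, while all terms containing $\psi$ total $O(N^{-4})$. Such a choice is worse than taking all $i_j=m$.

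Every remaining monotone choice has $i_j=L_j$ for $j\le t$ and $i_j=m$ for $j>t$. All $t\in\{0,\dots,N\}$ are feasible. Since $w_j\psi_{L_j}=u_jv_j$,

$$x*_sy=\theta+\varepsilon^2\delta\,M(u,v)+O^*(\varepsilon^3).$$

Lemma A.2 applies with $\gamma=\varepsilon^2\delta$. ∎

### A.6 Proof of Theorem 3.3: Type III

Fix $0<\lambda_0<\lambda_1$. For $\zeta\in\{0,1\}^m$ and $\omega\in\mathbb Z^n$ with $n\le m$, put

$$S(\zeta,\omega)=\max_\pi\sum_{i=1}^m\lambda_{\zeta_i}\,\omega_{\pi(i)},$$

where $\pi:[m]\to[n]$ ranges over nondecreasing surjections. We first show that every score of type III simulates $S$. We then embed prefix sums and Orthogonal Vectors in $S$.

#### Simulating $S$

**Lemma A.3.** *Let $s\ge0$ have type III. After transposing and reflecting, there are rational $a,a',b_+,b_-$ such that $\chi=s(a',\cdot)-s(a,\cdot)$ satisfies*

$$\chi(b_-)<0<\chi(b_+)<\Delta:=\min_{t\in\{a,a'\}}\big(s(t,b_+)-s(t,b_-)\big),$$

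*and such that $s_2(a,b_+)>0$ and $s_2(a',b_+)>0$.*

*Proof.* The conditions are open, so real points suffice.

*Case 1: some $s_1(a,\cdot)$ takes both signs, for $s$ or for its transpose.* This property persists for nearby $a$, so we may assume that $s(a,\cdot)$ is non-constant. Choose $b_\pm$ at which $s_1(a,\cdot)$ has opposite signs, with $s_2(a,b_\pm)\ne0$ and $s(a,b_+)>s(a,b_-)$. Reflect so that $s_2(a,b_+)>0$. Now take $a'$ close to $a$, on the side where $\chi(b_+)>0$.

*Case 2: none of the functions $s_1(a,\cdot)$ and $s_2(\cdot,b)$ takes both signs.* After transposing, the pairs $(a,a')$ for which $\chi$ takes both signs form a nonempty open set.

The set $Z=\{b:s_2(\cdot,b)\equiv0\}$ is countable. For $b\in Z$, let $k\ge0$ be least such that $c_b=\partial_2^ks(\cdot,b)$ is non-constant. Such a $k$ exists because $s_1\not\equiv0$. If $c_b'(a)\ne0$, then $s_1(a,\cdot)$ has order exactly $k$ at $b$. Hence $k$ is even.

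Avoiding a null set, choose $(a,a')$ in the open set so that $c_b(a)\ne c_b(a')$ for all $b\in Z$, and so that $s(a,\cdot)$ and $s(a',\cdot)$ are non-constant. Then $\chi$ has even order at every point of $Z$. It therefore changes sign at some $b\notin Z$.

After reflecting, $s_2(t,b)>0$ for some $t$. By continuity and the case assumption, $s_2(\cdot,b')\ge0$ for all $b'$ near $b$. Thus $s_2(a,\cdot)$ and $s_2(a',\cdot)$ are positive in a punctured neighborhood of $b$. Exchange $a$ and $a'$ if necessary, so that $\chi$ passes from negative to positive at $b$. Fix $b_-<b$ close to $b$. As $b_+\downarrow b$, the value $\chi(b_+)$ tends to zero from above, while $\Delta$ stays bounded away from zero. ∎

**Lemma A.4.** *Let $s$ have type III. After transposing and reflecting, there are constants $0<\lambda_0<\lambda_1$ with the following property. For $n\le m\le R$ and $|\omega_j|\le R$, there are encodings $\zeta\mapsto x$ and $\omega\mapsto y$ of lengths $O(m)$ and $O(n)$ such that*

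$$x*_sy=\theta+\varepsilon S(\zeta,\omega)+O^*(\varepsilon^2).$$

*The lengths and $\theta$ depend only on $m,n,R,\varepsilon$ and the number of ones in $\zeta$. The series $x$ takes at most two values, and $y$ takes at most two more values than $\omega$.*

*Proof.* *Case A: $s$ is negative somewhere.* There is a point with $s<0$ and $s_2s_{12}\ne0$. After reflecting, we find rational $a_0,a_1,b$ with $s(a_i,b)<0$ such that $\lambda_i=s_2(a_i,b)$ satisfy $0<\lambda_0<\lambda_1$. Put $x_i=a_{\zeta_i}$ and $y_j=b+\varepsilon\omega_j$.

At $\varepsilon=0$, a path without horizontal steps scores $\theta=\sum_is(x_i,b)$. Every other path repeats a row and loses at least a positive constant. Paths without horizontal steps are exactly the graphs of nondecreasing surjections. First-order expansion proves the formula.

*Case B: $s\ge0$.* Take the points of Lemma A.3. Let $L$ be the least integer with $\chi(b_+)+L\chi(b_-)<0$. Then $(L-1)|\chi(b_-)|\le\chi(b_+)<\Delta$.

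Encode a zero of $\zeta$ by the *unit* $(a',a)$ and a one by the unit $(a',a',a)$. The series $y$ has gates $b_++\varepsilon\gamma_j$ for $0\le j\le2n$, where

$$\gamma_{2j-1}=\omega_j,\qquad\gamma_{2j}=-R^3 .$$

Between gates $2j-1$ and $2j$ we insert a block of $L$ copies of $b_-$.

First let $\varepsilon=0$. Suppose a staircase enters a block in row $i$ and leaves it in row $i'>i$. If it instead crosses in row $i$ and descends in the next gate, its score changes by at least

$$s(x_i,b_+)-s(x_{i'},b_+)+\Delta-(L-1)|\chi(b_-)| .$$

Descending in the previous gate and crossing in row $i'$ gives the same bound with $i$ and $i'$ exchanged. One of the two changes gains at least $\Delta-\chi(b_+)>0$.

So consider staircases that descend only in gates. Let $i_j$ be the row in which gate $j$ is entered. The score is

$$\sum_is(x_i,b_+)+\sum_{j=1}^n\Big(s(x_{i_{2j-1}},b_+)+s(x_{i_{2j}},b_+)+L\,s(x_{i_{2j}},b_-)\Big).$$

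It is maximal exactly when $x_{i_{2j-1}}=a'$ and $x_{i_{2j}}=a$ for all $j\in[n]$. This is feasible because $n\le m$. Every other staircase loses at least a positive constant.

For small $\varepsilon$, only these maximal staircases compete. Put $\kappa=s_2(\cdot,b_+)$, $\lambda_0=\kappa(a)+\kappa(a')$ and $\lambda_1=\kappa(a)+2\kappa(a')$. Let $i_0=1$, and let $i_{2n+1}$ be the last row. The coefficient of $\varepsilon$ in the score is

$$\sum_{j=0}^{2n}\gamma_j\sum_{l=i_j}^{i_{j+1}}\kappa(x_l).$$

The even gates cover total $\kappa$-weight at least $n\lambda_0$. Equality holds exactly when $i_1=1$, $i_{2n}$ is the last row, and $i_{2j+1}=i_{2j}+1$ for $0<j<n$. Any excess costs a constant times $R^3$, whereas the odd gates contribute $O(R^2)$.

Hence the coefficient is maximized in the case of equality. There the odd gates partition the rows into $n$ nonempty intervals, each ending in $a$. These are exactly the partitions into consecutive groups of whole units. The largest coefficient is therefore $-nR^3\lambda_0+S(\zeta,\omega)$. ∎

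#### Embedding the two problems

**Lemma A.5.** *Let $\sigma_1,\dots,\sigma_m\in\{0,1\}^d$ and $h_1,\dots,h_n\in\mathbb Z^d$ with $n\le m$, and let $\nu\in\{0,1\}$. Put $r=2d+2$, write $\bar\sigma$ for the bitwise complement of $\sigma$, and define*

$$C(\sigma)=(0,\sigma,\bar\sigma,0),\qquad \zeta=(1^r,C(\sigma_1),1^r,\dots,C(\sigma_m),1^r),$$

$$B_j=(0,h_j,0^d,0)-K\mathbf 1,\qquad \omega=(0,B_1,-\nu,B_2,\dots,-\nu,B_n,0).$$

*Let $\Lambda_0=(d+2)\lambda_0+d\lambda_1$ and $\Lambda=\Lambda_0+r\lambda_1$. If the integer $K$ exceeds a suitable polynomial in $m$, $d$ and $\max_j\|h_j\|_\infty$, then*

$$S(\zeta,\omega)=\theta'+\max_{i_1<\dots<i_n}\Big((\lambda_1-\lambda_0)\sum_j\langle h_j,\sigma_{i_j}\rangle-\nu\Lambda(i_n-i_1)\Big), \tag{4}$$

*where $\theta'=-nK\Lambda_0+\nu(n-1)\Lambda_0+\lambda_0\sum_j\langle h_j,\mathbf 1\rangle$.*

*Proof.* Give position $i$ the weight $\lambda_{\zeta_i}$. A window of length $r$ meets at most one codeword $C(\sigma_i)$. It contains at most $d+2$ zeros, with equality only if it is that codeword.

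The preimage of $B_j$ under $\pi$ is an interval of length at least $r$. Its weight is $\Lambda_0$ if it is a codeword, and is at least $\Lambda_0+\min\{\lambda_0,\lambda_1-\lambda_0\}$ otherwise. For large $K$, an optimal $\pi$ therefore maps codewords $i_1<\dots<i_n$ bijectively onto $B_1,\dots,B_n$. Every such choice is feasible.

Block $B_j$ then contributes $-K\Lambda_0+\lambda_0\langle h_j,\mathbf 1\rangle+(\lambda_1-\lambda_0)\langle h_j,\sigma_{i_j}\rangle$. For $j<n$, the entry following it contributes $-\nu\big((i_{j+1}-i_j)\Lambda-\Lambda_0\big)$. Summation gives (4). ∎

*Completeness.* Take $d=1$, $\nu=0$ and

$$\sigma=(v_1,0,v_2,0,\dots,v_N,0),\qquad h=(u_1,0,u_2,0,\dots,u_N).$$

Exactly one position of $\sigma$ is skipped. Before the skip $u_j$ meets $v_j$, and after it $u_j$ meets zero. Hence $S=\theta'+(\lambda_1-\lambda_0)M(u,v)$.

Choose $K$ and $R$ as functions of $N$. The number of ones in $\zeta$ then depends only on $N$. So does $\theta'$, because $\sum_ju_j=0$. Lemmas A.4 and A.2 show that $s$ is polyhedrally complete.

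*Orthogonal Vectors.* Let the lists be $A_1,\dots,A_N$ and $A'_1,\dots,A'_N$. We may assume that $N\ge2$ and that no vector is zero. Add $N$ all-ones vectors at each end of the first list, and then insert a zero vector between consecutive vectors. This gives $\sigma$. Take $\nu=1$ and $h_j=-HA'_j$, where $H\ge2N\Lambda/(\lambda_1-\lambda_0)$ is an integer of size $O(Nd)$.

Suppose there is no orthogonal pair. A placement that uses a nonzero vector pays at least $2N\Lambda$. A placement that uses only zero vectors has $i_N-i_1\ge2N-2$. So the maximum in (4) is at most $-(2N-2)\Lambda$.

Suppose instead that $\langle A_i,A'_j\rangle=0$. Place $h_j$ at $A_i$, and place the other blocks at the nearest zero vectors on the appropriate sides. Then $i_N-i_1\le2N-3$, so the maximum is at least $-(2N-3)\Lambda$.

The vector $\omega$ takes only the values $0,-1,-K,-K-H$. Lemma A.4 gives series of length $O(Nd)$ with at most six values each, all of $O(\log Nd)$ bits. Their similarity distinguishes the two cases with an inverse-polynomial gap. The decision threshold involves only finitely many values of $s$ and $s_2$ at fixed rational points. These are needed to $O(\log Nd)$ bits, which evaluation and difference quotients provide in polylogarithmic time. This completes the proof of Theorem 3.3. ∎

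### A.7 Proofs of the Corollaries

#### Proof of Corollary 3.2

Give $L^2(-1,1)$ the uniform probability measure. By Theorem 3.1, the stated kernel is $\langle\phi_x,\phi_y\rangle$, and $x*y$ is the Lorentzian product of $(\|x\|_1,\phi_x)$ and $(\|y\|_1,\phi_y)$. For $x\ne0$ we have $x*x\ge\sum_ix_i^2>0$. Division by $\sqrt{x*x}$ therefore places the vector on the upper unit hyperboloid. The remaining statements are the reverse Cauchy–Schwarz inequality and the distance formula of the hyperboloid model. ∎

#### Proof of Corollary 3.4

The kernel has feature vector $(1,\|x\|_1,\phi_x)$. Its inner product with $(-\theta,\|w\|_1,-\phi_w)$ is $w*x-\theta$. Both vectors have squared norm at most $3$. Novikoff's theorem [13] bounds the number of mistakes by the product of these two bounds divided by $\gamma^2$. ∎

#### Proof of Corollary 3.5

Razborov and Sherstov [14] proved that every real matrix with the sign pattern of

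$$\bigwedge_{i=1}^l\bigvee_{j=1}^{l^2}(\alpha_{ij}\wedge\xi_{ij}),\qquad\alpha,\xi\in\{0,1\}^{l^3},$$

has rank $2^{\Omega(l)}$. With a constant coordinate $\xi_0=1$, the formula says that $\xi_0-\sum_j\alpha_{ij}\xi_{ij}\le0$ for all $i$. This is the condition $P_W(\xi)=0$ for a matrix $W$ of order $k=l^3+1$.

Take the largest $l$ with $4k^C\le n$, where $C$ comes from Definition 2.4. The threshold $\theta+\gamma/2$ separates the two truth values with a gap of at least $\gamma/4\ge1/n$ on each side. This proves the dimension bound.

For the margin we use random projection, as in [3]. There are $2^{O(k)}$ vectors. By the Johnson–Lindenstrauss lemma, a representation with normalized margin $\rho$ can be projected to dimension $O(k/\rho^2)$ without changing any sign. Hence $\rho\le2^{-\Omega(l)}$. A linearizable score would give an inverse-polynomial margin after adding one coordinate for the threshold. This proves part 1.

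For part 2, the encodings of Sections A.4–A.6 can be computed in polynomial time. The base points may be taken rational. On compact intervals, $x*_sy$ is $O(m+n)$-Lipschitz in the maximum norm, so rounding all entries to $O(\log k)$ bits costs at most the spare $\gamma/8$ in Lemma A.2. The required derivatives and local inverses are obtained by difference quotients and bisection.

Encoding each example thus turns the assumed learner into a polynomial-time PAC learner for intersections of polynomially many halfspaces on the Boolean cube with polynomially bounded integer weights. Klivans and Sherstov [10] proved that such a learner yields the stated quantum algorithm. ∎
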